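\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IOU}{I^{\mathrm{OU}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Comparison of mutual information along the\\Fokker-Planck and Ornstein-Uhlenbeck flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the mutual information between the initial and current states of a Fokker-Planck flow with its value along an Ornstein-Uhlenbeck (OU) flow from the same initial distribution. We prove that if the Hessian of the potential is at least $\alpha$, then mutual information is at most its value along the OU flow of rate $\alpha$, for every initial distribution, time and dimension. If the Hessian is also at most $\beta$, where $0<\alpha\le\beta\le2\alpha$, then mutual information is at least the value that the OU flow of rate $\beta$ reaches after an additional time $\frac{1}{2\beta}\log\frac\beta\alpha$. Finally, we show that condition number $2$ is a sharp threshold in dimension at least three. For two equally likely starting points at unit distance, the smallest mutual information over all such potentials decays with exponent $2\beta$ if $\beta\le2\alpha$, and faster than every exponential if $\beta>2\alpha$.
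\end{abstract}

\section{Introduction}

The Ornstein-Uhlenbeck (OU) process is the standard model for a diffusion relaxing to equilibrium. As a channel from the initial state $X_0$ to the current state $X_t$, it is a rescaled additive Gaussian channel, so its mutual information $I(X_0;X_t)$ can be studied with all the tools available for that channel~\cite{GSV05}. The Fokker-Planck (or Langevin) processes used in sampling have non-quadratic potentials and no explicit transition kernel. One would like to know how much the model says about them.

This question motivated the work of Wibisono and Jog on the heat flow~\cite{WJheat} and the OU flow~\cite{WJ}. They showed that mutual information along the OU flow of rate $\alpha$ is convex in time when $X_0$ is $\frac\alpha2$-strongly log-concave, and that it has an initial plateau when $X_0$ is a mixture of point masses. They ended~\cite{WJ} by asking for a bridge from the OU process to general Fokker-Planck processes, and proposed perturbations of the Gaussian target as a first case. Zou, Fan, Gao and Wang~\cite{ZFGW} extended the convexity criterion to potentials $f$ for which $\frac14\|\nabla f\|^2-\frac12\Delta f$ is convex. Liang, Mitra and Wibisono~\cite{LMW} proved decay estimates for $\alpha$-strongly convex potentials, including $I(X_0;X_t)\le\frac{\alpha}{e^{2\alpha t}-1}\Var(X_0)$. This has the exponent of the OU flow, but it depends on the initial distribution only through its variance.

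Exact comparisons with the Gaussian model are known for \emph{two} starting points. They are given by Wang's Harnack inequalities and their duals~\cite{ATW,Wang,AC} and, in discrete time, by privacy amplification by iteration~\cite{FMTT}, in its sharp form due to Bok, Su and Altschuler~\cite{BSA}. Mutual information involves all starting points at once. In that direction, Aishwarya and Li~\cite{AL} proved that contracting the input of a Gaussian channel cannot increase mutual information. In a Fokker-Planck process, however, the nonlinear contraction also acts on noise that has already been added, so their theorem cannot simply be iterated.

In this paper we compare the two flows for arbitrary initial distributions. Our first main result is that the OU flow is extremal: among all potentials with $\nabla^2f\succeq\alpha I$, the quadratic $\frac\alpha2\|x\|^2$ retains the most information, for every initial distribution and at every time. For finitely many starting points, it also maximizes Sibson's information of every order and the probability of correct decoding.

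Our second main result is a lower bound. If $\alpha I\preceq\nabla^2f\preceq\beta I$ with $0<\alpha\le\beta\le2\alpha$, then
\begin{equation}\label{Eq:Sandwich}
\IOU_\beta\Big(t+\frac1{2\beta}\log\frac\beta\alpha\Big)\ \le\ I(X_0;X_t)\ \le\ \IOU_\alpha(t),
\end{equation}
where $\IOU_\alpha$ is mutual information along the OU flow of rate $\alpha$ from the same $X_0$. There is no dependence on the dimension or on third derivatives of $f$, and no assumption on $X_0$. We then show that the restriction $\beta\le2\alpha$ is necessary in dimension $n\ge3$. Beyond it, there is no exponential lower bound of any rate that is uniform over the potentials, even for a two-point initial distribution.

\section{Background and problem setup}

\subsection{The Fokker-Planck and OU flows}

Throughout, $f\colon\R^n\to\R$ is smooth and its Hessian is bounded below. The \emph{Fokker-Planck process} with potential $f$ is
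\begin{equation}\label{Eq:FP}
dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t,
\end{equation}
where $W$ is a standard Brownian motion independent of $X_0\sim\rho_0$. It has a unique solution, which does not explode. We write $P_t(x)$ for the law of $X_t$ given $X_0=x$. When $e^{-f}$ is integrable, the target measure is $\nu\propto e^{-f}$.

For $\alpha\in\R$ and $t>0$, let
\[
\tau_\alpha(t)=\frac{1-e^{-2\alpha t}}{\alpha},\qquad s_\alpha(t)=\frac{e^{-2\alpha t}}{\tau_\alpha(t)}=\frac{\alpha}{e^{2\alpha t}-1},
\]
with $\tau_0(t)=1/s_0(t)=2t$. The \emph{OU flow of rate $\alpha$} has $f(x)=\frac\alpha2\|x\|^2$ and $P_t(x)=\N(e^{-\alpha t}x,\tau_\alpha(t)I)$. Its mutual information is therefore
\[
\IOU_\alpha(t)=G(s_\alpha(t)),\qquad G(s)=I(X_0;\sqrt s\,X_0+Z),
\]
where $Z\sim\N(0,I)$ is independent of $X_0$. We allow mutual information to be infinite. The next lemma reduces all our inequalities to mixtures of point masses.

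\begin{lemma}\label{Lem:Finite}
Fix a channel from $\R^n$ to $\R^n$, and let $I(\rho)$ be its mutual information for the input distribution $\rho$. If $\hat\rho_k$ is the empirical measure of $k$ independent samples from $\rho$, then $\E[I(\hat\rho_k)]\to I(\rho)$ as $k\to\infty$.
\end{lemma}

For example, $G$ is nondecreasing and concave for finitely supported inputs by~\cite{GSV05}, and hence for all inputs.

\subsection{Comparing several distributions at once}

We call $\Psi\colon[0,\infty)^k\to\R$ \emph{admissible} if it is continuous, positively homogeneous of degree one, and submodular:
\[
\Psi(\ell\vee\ell')+\Psi(\ell\wedge\ell')\le\Psi(\ell)+\Psi(\ell').
\]
For smooth $\Psi$, submodularity means $\partial_i\partial_j\Psi\le0$ for $i\ne j$. If the probability measures $Q_1,\dots,Q_k$ have densities $q_1,\dots,q_k$ with respect to a measure $\mu$, we set
\[
D_\Psi\big((Q_i)_i\big)=\int\Psi(q_1,\dots,q_k)\,d\mu.
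\]
By homogeneity this does not depend on $\mu$. Given prior probabilities $p_1,\dots,p_k>0$, the following functions are admissible.
\begin{itemize}
\item $\Psi(\ell)=\sum_ip_i\ell_i\log(\ell_i/\sum_jp_j\ell_j)$. Here $D_\Psi$ is mutual information.
\item $\Psi(\ell)=\max_ip_i\ell_i$. Here $D_\Psi$ is the optimal probability of correct decoding.
\item $\Psi(\ell)=\operatorname{sign}(r-1)(\sum_ip_i\ell_i^r)^{1/r}$ for $r>0$, $r\neq1$. Here $D_\Psi$ is an increasing function of Sibson's information of order $r$.
\end{itemize}

Our basic tool concerns signals sent through white noise with feedback. If the distances between the signals are dominated by those of a fixed constellation, then feedback cannot improve on that constellation.

\begin{lemma}\label{Lem:Feedback}
Let $x_1,\dots,x_k\in\R^d$ and let $c\colon[0,t]\to[0,\infty)$ be continuous. Let $B$ be a Brownian motion in $\R^n$ under $\mathbb P$, and let $v_1,\dots,v_k$ be bounded progressively measurable processes in $\R^n$ with
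\begin{equation}\label{Eq:Dist}
\|v_i(u)-v_j(u)\|\le c(u)\|x_i-x_j\|\qquad\text{for all }i,j\text{ and }u\in[0,t).
\end{equation}
Put $L_i(u)=\exp(\int_0^u\langle v_i,dB\rangle-\frac12\int_0^u\|v_i\|^2)$ and $S=\int_0^tc^2$. Let $Y$ be any random vector on the same space, and let $Q_i$ be its law under $L_i(t)\,d\mathbb P$. Then for every admissible $\Psi$,
\[
D_\Psi\big((Q_i)_i\big)\le D_\Psi\big((\N(\sqrt S\,x_i,I))_i\big).
\]
\end{lemma}

This is a martingale form of the Slepian--Kahane inequality~\cite{Kahane}, and its proof follows the comparison method of~\cite{Hajek,BR}. Taking $t=1$, $c=1$, constant $v_i$ and $Y=B_1$ gives
\begin{equation}\label{Eq:Static}
\|v_i-v_j\|\le\|x_i-x_j\|\ \text{ for all }i,j\quad\Longrightarrow\quad D_\Psi\big((\N(v_i,I))_i\big)\le D_\Psi\big((\N(x_i,I))_i\big).
\end{equation}
For mutual information, \eqref{Eq:Static} is the theorem of Aishwarya and Li~\cite{AL}.

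\subsection{Signal and noise along the Fokker-Planck flow}

For the lower bound we split $X_t$ into the signal $m_t(X_0)$, where $m_t(x)=\E[X_t\,|\,X_0=x]$, and the remaining noise. The noise is dominated by a Gaussian in the convex order. Statements of this kind are classical; see~\cite{Hajek,Harge}.

\begin{lemma}\label{Lem:Noise}
Suppose $\alpha I\preceq\nabla^2f\preceq\beta I$. For all $x\in\R^n$, $t>0$ and convex Lipschitz $\varphi\colon\R^n\to\R$,
\[
\E\big[\varphi(X_t-m_t(x))\,\big|\,X_0=x\big]\le\E\big[\varphi\big(\sqrt{\tau_\alpha(t)}\,Z\big)\big].
\]
\end{lemma}

The signal is more delicate. Two solutions driven by the same Brownian motion approach each other at rate at most $\beta$. But their difference rotates randomly, so its expectation could be much smaller than its length. The following lemma excludes this cancellation.

\begin{lemma}\label{Lem:Signal}
Suppose $\alpha I\preceq\nabla^2f\preceq\beta I$ and $(\beta-\alpha)\tau_\alpha(t)\le1$. Then for all $x,x'\in\R^n$,
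\[
\|m_t(x)-m_t(x')\|\ge e^{-\beta t}\|x-x'\|.
\]
\end{lemma}

The proof is an invariant cone argument, of the kind used under the spectral gap condition in the theory of inertial manifolds~\cite{Mik}. Here the gap comes from the Poincar\'e inequality for $P_t(x)$. For $\alpha>0$, the condition on $t$ holds at all times exactly when $\beta\le2\alpha$.

\section{Comparison of mutual information}

We now state the comparison theorems. In this section $X_t$ is the process~\eqref{Eq:FP}, and $\alpha\le\beta$ are real numbers unless we say otherwise. All proofs are in the Appendix.

\subsection{Upper bound when the Hessian is bounded below}

\begin{theorem}\label{Thm:Points}
Suppose $\nabla^2f\succeq\alpha I$. For all $x_1,\dots,x_k\in\R^n$, $t>0$ and admissible $\Psi$,
\[
D_\Psi\big((P_t(x_i))_i\big)\le D_\Psi\big((\N(e^{-\alpha t}x_i,\tau_\alpha(t)I))_i\big).
\]
\end{theorem}

To prove it we steer $k$ copies of the process so that they all meet at time $t$, extending the two-point coupling of~\cite{ATW}. This represents the Fokker-Planck channel as the output of a Gaussian channel with feedback. The steering signals satisfy~\eqref{Eq:Dist} for all pairs simultaneously, so Lemma~\ref{Lem:Feedback} applies.

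Theorem~\ref{Thm:Points} is not a formal consequence of the case $k=2$. In Appendix~\ref{App:Pair} we give three distributions that are easier to decode than three Gaussians, although each pair is a degraded version of the corresponding Gaussian pair.

Together with Lemma~\ref{Lem:Finite}, Theorem~\ref{Thm:Points} gives our first main result.

\begin{theorem}\label{Thm:Upper}
Suppose $\nabla^2f\succeq\alpha I$. For every initial distribution and every $t>0$,
\begin{equation}\label{Eq:Upper}
I(X_0;X_t)\le\IOU_\alpha(t).
\end{equation}
Conversely, if~\eqref{Eq:Upper} holds for all two-point initial distributions and all $t>0$, then $\nabla^2f\succeq\alpha I$.
\end{theorem}

Thus the curvature bound is equivalent to the OU channel being \emph{more capable} than the Fokker-Planck channel at all times. Every upper bound on $G$ now applies to the Fokker-Planck flow. For example, if $X_0$ has covariance $\Sigma$, then
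\[
I(X_0;X_t)\le\tfrac12\log\det\big(I+s_\alpha(t)\Sigma\big)\le\tfrac12s_\alpha(t)\Tr\Sigma,
\]
which sharpens the variance bound of~\cite{LMW}.

The same argument applies when the input changes the potential instead of the starting point. At infinite time it yields a statement about the target measures. The case $k=2$ is the Gaussian privacy bound of Gopi, Lee and Liu~\cite{GLL}.

\begin{corollary}\label{Cor:Gibbs}
Let $\nu_i\propto e^{-f_i}$, where $f_1,\dots,f_k$ are smooth on $\R^n$ and $\nabla^2f_i\succeq\alpha I$ with $\alpha>0$. Suppose $f_i-f_j$ is $\|x_i-x_j\|$-Lipschitz for all $i,j$, where $x_1,\dots,x_k\in\R^d$. Then $D_\Psi((\nu_i)_i)\le D_\Psi((\N(x_i/\sqrt\alpha,I))_i)$ for every admissible $\Psi$.
\end{corollary}

\subsection{Lower bound when the condition number is at most two}

Lemmas~\ref{Lem:Noise} and~\ref{Lem:Signal} lead to our second main result.

\begin{theorem}\label{Thm:Lower}
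Suppose $\alpha I\preceq\nabla^2f\preceq\beta I$. For every initial distribution and every $t>0$ with $(\beta-\alpha)\tau_\alpha(t)\le1$,
\begin{equation}\label{Eq:Lower}
I(X_0;X_t)\ \ge\ G\big(e^{-2(\beta-\alpha)t}s_\alpha(t)\big)\ \ge\ e^{-2(\beta-\alpha)t}\,\IOU_\alpha(t).
\end{equation}
If $0<\alpha\le\beta\le2\alpha$, then~\eqref{Eq:Lower} and~\eqref{Eq:Sandwich} hold for all $t>0$.
\end{theorem}

This covers the perturbative setting proposed in~\cite{WJ}. Add to $\frac\alpha2\|x\|^2$ a function whose Hessian lies between $0$ and $\varepsilon I$, with $\varepsilon\le\alpha$. Then mutual information changes by a factor between $e^{-2\varepsilon t}$ and $1$, in every dimension and for every $X_0$.

\subsection{Consequences for convexity and nonconvexity}

The two bounds transfer features of the OU curve to general potentials. We first consider log-concave initial distributions.

\begin{corollary}\label{Cor:Convex}
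Suppose $\alpha I\preceq\nabla^2f\preceq\beta I$ with $0<\alpha\le\beta\le2\alpha$, and $X_0$ has a log-concave density. Then the bounds $e^{-2(\beta-\alpha)t}\IOU_\alpha(t)$ and $\IOU_\alpha(t)$ on $I(X_0;X_t)$ are both convex functions of $t\in(0,\infty)$.
\end{corollary}

Wibisono and Jog~\cite{WJ} also asked whether mutual information from a discrete distribution starts at the discrete entropy along a general Fokker-Planck flow. For bounded Hessian we obtain this limit together with the exact exponent.

\begin{corollary}\label{Cor:Discrete}
Suppose $\nabla^2f$ is bounded. Let $X_0\sim\sum_{i=1}^kp_i\delta_{x_i}$ with $k\ge2$, $p_i>0$ and $d_0=\min_{i\ne j}\|x_i-x_j\|>0$, and let $h(p)=-\sum_ip_i\log p_i$. As $t\to0$,
\[
h(p)-I(X_0;X_t)=\exp\Big(-\frac{d_0^2+o(1)}{16t}\Big).
\]
In particular, mutual information is not convex on any interval $(0,\varepsilon)$.
\end{corollary}

\section{Failure of the lower bound}\label{Sec:Fail}

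We now show that the lower bound breaks down above condition number $2$. Fix $0<\alpha\le\beta$ and the dimension $n$. Let $I_{\min}(t)$ be the infimum of $I(X_0;X_t)$ over all smooth $f$ with $\alpha I\preceq\nabla^2f\preceq\beta I$, where $X_0$ is uniform on two points at distance one.

\begin{theorem}\label{Thm:Threshold}
For $n\ge3$,
\[
\lim_{t\to\infty}-\frac1t\log I_{\min}(t)=
\begin{cases}
2\beta&\text{if }\beta\le2\alpha,\\
+\infty&\text{if }\beta>2\alpha.
\end{cases}
\]
\end{theorem}

The infimum is taken separately for each $t$. The potentials in our construction depend on $t$, and their minimizers lie far from the starting points.

The mechanism is as follows. Under a quadratic potential on $\R^2$ with curvatures $b$ and $a$, a difference between two distributions in the first moment of $z_1$ decays at rate $b$. A difference in the second moment of $z_2$ decays at rate $2a$. If $b>2a$, the second difference eventually dominates, and a small perturbation of the potential can use it to cancel the first exactly. Repeating this pushes the difference into moments of arbitrarily high degree.

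To make this precise, suppose $\beta>2\alpha$. Fix $\alpha<a<b<\beta$ with $b>2a$, and let $\eta=\frac12\min\{a-\alpha,\beta-b\}$. A \emph{schedule} is a time-dependent potential on $\R^2$ of the form
\[
F_u(z)=\tfrac12\langle z,A_uz\rangle+g_u(z),\qquad0\le u\le T,
\]
where $A_u$ is piecewise constant with $aI\preceq A_u\preceq bI$, and $g\in C_c^\infty((0,T)\times\R^2)$ satisfies $\|\nabla^2g_u\|_{\mathrm{op}}\le\eta$. Schedules can be concatenated and rotated.

\begin{lemma}\label{Lem:Cascade}
For all distinct $z,z'\in\R^2$ and every $N\ge1$, there is a schedule whose terminal distributions from $z$ and $z'$ have the same moments of degree less than $N$.
\end{lemma}

A third coordinate, relaxing from far away, can serve as a clock and remove the time dependence.

\begin{lemma}\label{Lem:Clock}
Suppose the terminal distributions from $z$ and $z'$ of a schedule on $[0,t]$ are at total variation distance $\Delta$. For every $\varepsilon>0$ there are $R>0$ and a smooth $f\colon\R^3\to\R$ with $\alpha I\preceq\nabla^2f\preceq\beta I$, such that $P_t((z,R))$ and $P_t((z',R))$ are at total variation distance at most $\Delta+\varepsilon$.
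\end{lemma}

Eden, Kalantarov and Zelik~\cite{EKZ} used a cascade through eigenmodes, with auxiliary variables as a clock, to obtain superexponential decay for abstract parabolic equations that violate the spectral gap condition. We borrow this strategy. They can prescribe the coupling between modes directly, whereas here it has to be produced by a convex potential.

\section{Discussion and future work}

We have shown that the OU flow retains the most information among Fokker-Planck flows with a given lower bound on the Hessian. For strongly convex potentials it also gives a lower bound at all times up to condition number $2$, and this range is optimal for $n\ge3$. For $n=1$ the derivative of the stochastic flow is a scalar that is at least $e^{-\beta t}$, so Lemma~\ref{Lem:Signal} and~\eqref{Eq:Lower} need no restriction on $t$. We do not know whether the threshold occurs for $n=2$, or whether the time shift in~\eqref{Eq:Sandwich} can be removed.

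The isotropy of the reference flow matters. For the potential $\frac12\langle x,Ax\rangle$, mutual information from two equally likely points $x,x'$ is a strictly increasing function of $\langle x-x',A(e^{2tA}-I)^{-1}(x-x')\rangle$. Suppose $\nabla^2f\succeq A\succ0$ always implied domination by this flow. Testing on quadratic $f$ would make $\lambda\mapsto(e^{2t\lambda}-1)/\lambda$ operator monotone on $(0,\infty)$, and hence concave, which it is not. So the noncommutativity noted in~\cite{WJ} is a real obstruction here.

Our results compare values of mutual information and do not determine the sign of its second derivative. It would be interesting to know whether $I(X_0;X_t)$ is itself convex when $\beta\le2\alpha$ and $X_0$ is $\alpha$-strongly log-concave. Another question is whether Theorem~\ref{Thm:Points} has an analogue on manifolds with Ricci curvature bounded below, where we have no substitute for the simultaneous coupling.

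\begin{thebibliography}{99}
\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{WJheat} A.~Wibisono and V.~Jog, ``Convexity of mutual information along the heat flow,'' in \emph{Proc. ISIT}, 2018.
\bibitem{WJ} A.~Wibisono and V.~Jog, ``Convexity of mutual information along the Ornstein-Uhlenbeck flow,'' in \emph{Proc. ISITA}, 2018. arXiv:1805.01401.
\bibitem{ZFGW} J.~Zou, L.~Fan, J.~Gao, and J.~Wang, ``Convexity of mutual information along the Fokker-Planck flow,'' arXiv:2501.05094.
\bibitem{LMW} J.~Liang, S.~Mitra, and A.~Wibisono, ``Characterizing dependence of samples along the Langevin dynamics and algorithms via contraction of $\Phi$-mutual information,'' arXiv:2402.17067. The quoted bound is Theorem~2 of version~1.
\bibitem{ATW} M.~Arnaudon, A.~Thalmaier, and F.-Y.~Wang, ``Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below,'' \emph{Bull. Sci. Math.}, vol.~130, 2006.
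\bibitem{Wang} F.-Y.~Wang, ``Harnack inequalities on manifolds with boundary and applications,'' \emph{J. Math. Pures Appl.}, vol.~94, 2010.
\bibitem{AC} J.~M.~Altschuler and S.~Chewi, ``Shifted composition I: Harnack and reverse transport inequalities,'' arXiv:2311.14520.
\bibitem{FMTT} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta, ``Privacy amplification by iteration,'' in \emph{Proc. FOCS}, 2018.
\bibitem{BSA} J.~Bok, W.~Su, and J.~M.~Altschuler, ``Shifted interpolation for differential privacy,'' arXiv:2403.00278.
\bibitem{AL} G.~Aishwarya and D.~Li, ``The Kneser--Poulsen phenomena for entropy,'' arXiv:2409.03664.
\bibitem{Kahane} J.-P.~Kahane, ``Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens,'' \emph{Israel J. Math.}, vol.~55, 1986.
\bibitem{Hajek} B.~Hajek, ``Mean stochastic comparison of diffusions,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~68, 1985.
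\bibitem{BR} J.~Bergenthum and L.~R\"uschendorf, ``Comparison of semimartingales and L\'evy processes,'' \emph{Ann. Probab.}, vol.~35, 2007.
\bibitem{Harge} G.~Harg\'e, ``A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces,'' \emph{Probab. Theory Related Fields}, vol.~130, 2004.
\bibitem{Mik} M.~Miklav\v{c}i\v{c}, ``A sharp condition for existence of an inertial manifold,'' \emph{J. Dynam. Differential Equations}, vol.~3, 1991.
\bibitem{GLL} S.~Gopi, Y.~T.~Lee, and D.~Liu, ``Private convex optimization via exponential mechanism,'' in \emph{Proc. COLT}, 2022.
\bibitem{EKZ} A.~Eden, V.~Kalantarov, and S.~Zelik, ``Counterexamples to the regularity of Ma\~n\'e projections and global attractors,'' arXiv:1108.0217.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
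\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{Lem:Finite}}

Let $\xi=(\xi_1,\dots,\xi_k)$ be the sample, let $J$ be an independent uniform index, and let $Y$ be the output for the input $\xi_J$. Since $\xi\to\xi_J\to Y$ is a Markov chain and $\xi_J\sim\rho$,
\[
\E[I(\hat\rho_k)]=I(\xi_J;Y\,|\,\xi)\le I(\xi,\xi_J;Y)=I(\rho).
\]
For the other direction, apply the strong law of large numbers to a countable convergence-determining family of test functions. Almost surely, the joint law of input and output under $\hat\rho_k$ converges weakly to the joint law under $\rho$. Mutual information is weakly lower semicontinuous, so Fatou's lemma gives $\liminf_k\E[I(\hat\rho_k)]\ge I(\rho)$. \qed

\subsection{Proof of Lemma~\ref{Lem:Feedback}}

We first reduce to smooth $\Psi$. By continuity and homogeneity, $|\Psi(\ell)|\le C\sum_i\ell_i$. Let
\[
\Psi_\varepsilon(\ell)=\E\,\Psi(\ell_1e^{\varepsilon\xi_1},\dots,\ell_ke^{\varepsilon\xi_k}),\qquad\xi\sim\N(0,I).
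\]
This function is admissible. In the coordinates $\log\ell_i$ it is a Gaussian convolution, so it is smooth, and each of its derivatives in these coordinates is bounded by a constant times $\sum_i\ell_i$. Also $D_{\Psi_\varepsilon}\to D_\Psi$ as $\varepsilon\to0$, by dominated convergence. So we may assume that $\Psi$ has these properties.

Let $U$ be admissible and smooth on $(0,\infty)^k$, and put $H_{ij}=\ell_i\ell_j\,\partial_i\partial_jU$. Homogeneity gives $\sum_jH_{ij}=0$, and submodularity gives $H_{ij}\le0$ for $i\ne j$. Hence for any vectors $w_1,\dots,w_k$,
\begin{equation}\label{Eq:Laplacian}
\sum_{i,j}H_{ij}\langle w_i,w_j\rangle=\sum_{i<j}|H_{ij}|\,\|w_i-w_j\|^2.
\end{equation}
In particular, $\Psi$ is convex. The density of $Q_i$ with respect to the $\mathbb P$-law of $Y$ is $\E[L_i(t)\,|\,Y]$, so Jensen's inequality gives
\[
D_\Psi\big((Q_i)_i\big)\le\E\,\Psi(L(t)).
\]

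Now let $S_u=\int_u^tc^2$, let $Z$ be standard Gaussian in $\R^d$, and define
\[
U(u,\ell)=\E\,\Psi\Big(\big(\ell_i\,e^{\sqrt{S_u}\langle x_i,Z\rangle-S_u\|x_i\|^2/2}\big)_i\Big).
\]
Each $U(u,\cdot)$ is smooth and admissible, with the same kind of derivative bounds as $\Psi$, uniformly in $u$. With $H$ computed from $U(u,\cdot)$, it satisfies the backward equation
\[
\partial_uU+\frac{c(u)^2}2\sum_{i,j}H_{ij}\langle x_i,x_j\rangle=0,\qquad U(t,\cdot)=\Psi.
\]
Since $dL_i=L_i\langle v_i,dB\rangle$, It\^o's formula and~\eqref{Eq:Laplacian} show that the drift of $U(u,L(u))$ is
\[
\frac12\sum_{i<j}|H_{ij}|\Big(\|v_i(u)-v_j(u)\|^2-c(u)^2\|x_i-x_j\|^2\Big)\le0.
\]
The stochastic integrand is bounded by a constant times $\sum_iL_i(u)$, which is square integrable because the $v_i$ are bounded. Therefore
\[
\E\,\Psi(L(t))\le U(0,(1,\dots,1))=D_\Psi\big((\N(\sqrt S\,x_i,I))_i\big),
\]
which completes the proof. \qed

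\subsection{Proof of Lemma~\ref{Lem:Noise}}\label{App:Noise}

We record some standard facts for bounded Hessian. The Jacobian $J_t$ of $X_t$ with respect to its starting point solves $\dot J_t=-\nabla^2f(X_t)J_t$ with $J_0=I$, and the Jacobian of $m_t$ is $\nabla m_t=\E[J_t]$. It follows that $\|\nabla m_t\|_{\mathrm{op}}\le e^{-\alpha t}$, and that $\nabla m_t\to I$ uniformly as $t\to0$. By parabolic regularity, each coordinate of $m$ is smooth for $t>0$ and solves $\partial_tm=\Delta m-\langle\nabla f,\nabla m\rangle$.

Fix $X_0=x$. It\^o's formula for $m_{t-u}(X_u)$ gives
\[
X_t-m_t(x)=\int_0^t\Sigma_u\,dW_u,\qquad\Sigma_u=\sqrt2\,\nabla m_{t-u}(X_u).
\]
Let $W'$ be an independent Brownian motion, and put
\[
\xi=\int_0^t\big(2e^{-2\alpha(t-u)}I-\Sigma_u\Sigma_u^\top\big)^{1/2}dW'_u.
\]
Then $X_t-m_t(x)+\xi$ is the terminal value of a continuous martingale with deterministic covariation, so its law is $\N(0,\tau_\alpha(t)I)$. Since $\E[\xi\,|\,W]=0$, the lemma follows from the conditional Jensen inequality. \qed

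\subsection{Proof of Lemma~\ref{Lem:Signal}}

Fix $X_0=x$ and a unit vector $e$. For $0\le u\le t$, let
\[
\phi_u=\langle e,m_{t-u}\rangle,\qquad V_u=\nabla\phi_u(X_u),\qquad H_u=\nabla^2f(X_u).
\]
Differentiating the equation for $m$ from Appendix~\ref{App:Noise} in space, and applying It\^o's formula, we get
\[
dV_u=H_uV_u\,du+\sqrt2\,\nabla^2\phi_u(X_u)\,dW_u.
\]
Both $V$ and its drift are bounded, so the stochastic integral is a bounded martingale. The endpoints $V_0=\nabla m_t(x)^\top e$ and $V_t=e$ are deterministic.

Write $\bar V_u=\E[V_u]$ and $\widetilde V_u=V_u-\bar V_u$, and define
\[
q(u)=\|\bar V_u\|^2-\E\|\widetilde V_u\|^2=2\|\bar V_u\|^2-\E\|V_u\|^2.
\]
This function is absolutely continuous, and for almost every $u$,
\begin{align*}
q'(u)&=4\,\E\langle\bar V_u,H_uV_u\rangle-2\,\E\langle V_u,H_uV_u\rangle-2\,\E\|\nabla^2\phi_u(X_u)\|_{\HS}^2\\
&=2\,\E\langle\bar V_u,H_u\bar V_u\rangle-2\,\E\langle\widetilde V_u,H_u\widetilde V_u\rangle-2\,\E\|\nabla^2\phi_u(X_u)\|_{\HS}^2.
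\end{align*}
The cross terms cancel because $H_u$ is symmetric.

The local Poincar\'e inequality~\cite[Theorem~4.7.2]{BGL} states that if $\nabla^2f\succeq\alpha I$ and $X_0$ is deterministic, then $\Var(\psi(X_u))\le\tau_\alpha(u)\,\E\|\nabla\psi(X_u)\|^2$ for smooth bounded $\psi$. Applying it to each coordinate of $\nabla\phi_u$ gives
\[
q'(u)\le2\beta\|\bar V_u\|^2-2\Big(\alpha+\frac1{\tau_\alpha(u)}\Big)\E\|\widetilde V_u\|^2\le2\beta q(u),
\]
where we used $1/\tau_\alpha(u)\ge1/\tau_\alpha(t)\ge\beta-\alpha$. Hence
\[
1=q(t)\le e^{2\beta t}q(0)=e^{2\beta t}\|\nabla m_t(x)^\top e\|^2.
\]
So $\nabla m_t(x)$ is invertible, with inverse of norm at most $e^{\beta t}$, for every $x$. By Hadamard's global inverse function theorem, $m_t$ is a diffeomorphism of $\R^n$. Its inverse is then $e^{\beta t}$-Lipschitz, which is the claim. \qed

\subsection{Proof of Theorem~\ref{Thm:Points}}\label{App:Points}

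Fix $t$ and let $S=s_\alpha(t)$, so that $1/S=\int_0^t2e^{2\alpha w}dw$. For $0\le u<t$, define
\[
c(u)=\sqrt2\,Se^{\alpha u},\qquad\delta(u)=e^{-\alpha u}\Big(1-S\int_0^u2e^{2\alpha w}dw\Big),\qquad\zeta(u)=\frac{\sqrt2\,c(u)}{\delta(u)}.
\]
Then $\int_0^tc^2=S$. The function $\delta$ is positive on $[0,t)$ and satisfies $\delta(0)=1$, $\delta(t^-)=0$ and $\delta'=-(\alpha+\zeta)\delta$.

Using one Brownian motion $B$, consider the system
\begin{equation}\label{Eq:Coupling}
dY_i=-\nabla f(Y_i)\,du-\zeta(u)(Y_i-Y_1)\,du+\sqrt2\,dB,\qquad Y_i(0)=x_i.
\end{equation}
Here $Y_1$ solves~\eqref{Eq:FP}, and each $Y_i-Y_1$ solves an ordinary differential equation along the path of $Y_1$. For every pair $i,j$,
\[
\frac d{du}\|Y_i-Y_j\|^2\le-2(\alpha+\zeta)\|Y_i-Y_j\|^2,\qquad\text{so}\qquad\|Y_i(u)-Y_j(u)\|\le\delta(u)\|x_i-x_j\|.
\]
Thus the solutions exist on $[0,t)$, and all of them converge to $Y=Y_1(t)$ as $u\to t$.

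Set $v_i=\zeta(Y_i-Y_1)/\sqrt2$. These processes satisfy~\eqref{Eq:Dist}, and they are bounded because $v_1=0$. By Girsanov's theorem, $W_i=B-\int v_i\,du$ is a Brownian motion under $L_i(t)\,d\mathbb P$. The $i$-th equation in~\eqref{Eq:Coupling} reads $dY_i=-\nabla f(Y_i)\,du+\sqrt2\,dW_i$. Hence the law of $Y$ under this measure is $P_t(x_i)$, and Lemma~\ref{Lem:Feedback} gives
\[
D_\Psi\big((P_t(x_i))_i\big)\le D_\Psi\big((\N(\sqrt S\,x_i,I))_i\big).
\]
Multiplying the Gaussian output by $\sqrt{\tau_\alpha(t)}$ leaves $D_\Psi$ unchanged and gives the stated form. \qed

\subsection{Pairwise comparison is not sufficient}\label{App:Pair}

Let $\bar\Phi$ be the standard Gaussian tail function. Consider the ternary channel that outputs each of the two wrong symbols with probability $\varepsilon$. For a uniform input and small $\varepsilon$, its optimal error probability is $2\varepsilon$.

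Let $\bar\Phi(r_1)=2\varepsilon$, $\bar\Phi(r_2)=\varepsilon$ and $r=r_1+r_2$. Quantizing $\N(0,1)$ and $\N(r,1)$ at $r_1$ and $r_2$ gives the distributions $(1-2\varepsilon,\varepsilon,\varepsilon)$ and $(\varepsilon,\varepsilon,1-2\varepsilon)$. So each pair of rows of the channel is a degraded version of a Gaussian pair at distance $r$. Log-concavity of $\bar\Phi$ gives $\bar\Phi(r/2)\ge\sqrt2\,\varepsilon$. As $\varepsilon\to0$, three standard Gaussians centered at the vertices of an equilateral triangle of side $r$ therefore have error probability $(2-o(1))\bar\Phi(r/2)\ge(2\sqrt2-o(1))\varepsilon$, which exceeds $2\varepsilon$.

\subsection{Proof of Theorem~\ref{Thm:Upper}}

Theorem~\ref{Thm:Points} gives~\eqref{Eq:Upper} for finitely supported $\rho_0$. Applying Lemma~\ref{Lem:Finite} to both channels gives the general case.

For the converse, take $\rho_0=\varepsilon\delta_x+(1-\varepsilon)\delta_y$. Since $G(s)\le\frac s2\Tr\Cov(X_0)$,
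\[
\varepsilon\,\KL\big(P_t(x)\,\|\,\varepsilon P_t(x)+(1-\varepsilon)P_t(y)\big)\le I(X_0;X_t)\le\frac\varepsilon2s_\alpha(t)\|x-y\|^2.
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. By lower semicontinuity, $\KL(P_t(x)\,\|\,P_t(y))\le\frac12s_\alpha(t)\|x-y\|^2$. The variational formula for relative entropy then yields
\[
\int\log\psi\,dP_t(x)\le\log\int\psi\,dP_t(y)+\frac12s_\alpha(t)\|x-y\|^2
\]
for all $x,y,t$ and all bounded measurable $\psi\ge1$. Wang~\cite{Wang} proved that this log-Harnack inequality is equivalent to $\nabla^2f\succeq\alpha I$. \qed

\subsection{Proof of Corollary~\ref{Cor:Gibbs}}

Use~\eqref{Eq:Coupling} with $f_i$ in the $i$-th equation and $Y_i(0)=0$, and take
\[
c(u)=\frac{e^{\alpha u}}{\sqrt2\sinh(\alpha t)},\qquad\delta(u)=\frac1\alpha\Big(1-\frac{\sinh(\alpha u)}{\sinh(\alpha t)}\Big),\qquad\zeta=\frac{\sqrt2\,c}\delta.
\]
Now $\delta'=-(\alpha+\zeta)\delta+1$, while almost everywhere
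\[
\frac d{du}\|Y_i-Y_j\|\le-(\alpha+\zeta)\|Y_i-Y_j\|+\|x_i-x_j\|.
\]
So again $\|Y_i-Y_j\|\le\delta\|x_i-x_j\|$. As in Appendix~\ref{App:Points}, the time-$t$ laws of the $k$ Fokker-Planck processes started at $0$ satisfy the conclusion of Lemma~\ref{Lem:Feedback} with $S=\int_0^tc^2=1/(\alpha(1-e^{-2\alpha t}))$.

As $t\to\infty$, these laws converge to $\nu_i$ in total variation, and $S\to1/\alpha$. The functional $D_\Psi$ is continuous in total variation, because $\Psi$ is continuous and $|\Psi(\ell)|\le C\sum_i\ell_i$. The corollary follows. \qed

\subsection{Proof of Theorem~\ref{Thm:Lower}}

By Lemma~\ref{Lem:Finite} we may assume $X_0\sim\sum_ip_i\delta_{x_i}$ with finitely many distinct $x_i$. Put $y_i=m_t(x_i)$ and $\tau=\tau_\alpha(t)$. Consider the trial posterior $q(i\,|\,y)\propto p_i\exp(-\|y-y_i\|^2/2\tau)$. By nonnegativity of relative entropy,
\[
I(X_0;X_t)\ge\sum_ip_i\,\E\Big[\log\frac{q(i\,|\,X_t)}{p_i}\,\Big|\,X_0=x_i\Big]=-\sum_ip_i\,\E\big[\varphi_i(X_t-y_i)\,\big|\,X_0=x_i\big],
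\]
where
\[
\varphi_i(w)=\log\sum_jp_j\exp\Big(\frac{\langle w,y_j-y_i\rangle}\tau-\frac{\|y_j-y_i\|^2}{2\tau}\Big).
\]
Each $\varphi_i$ is convex and Lipschitz, so Lemma~\ref{Lem:Noise} gives
\[
I(X_0;X_t)\ge-\sum_ip_i\,\E[\varphi_i(\sqrt\tau Z)]=I\big(X_0;m_t(X_0)+\sqrt\tau Z\big).
\]
The equality holds because $q$ is the true posterior for this Gaussian channel.

By Lemma~\ref{Lem:Signal}, $\|y_i-y_j\|\ge e^{-\beta t}\|x_i-x_j\|$. So by~\eqref{Eq:Static}, the last expression is at least $G(e^{-2\beta t}/\tau)$. This is the first inequality in~\eqref{Eq:Lower}. The second follows from concavity of $G$ and $G(0)=0$.

Finally, let $0<\alpha\le\beta\le2\alpha$. Then $(\beta-\alpha)\tau_\alpha(t)\le(\beta-\alpha)/\alpha\le1$ for all $t$. With $t_0=\frac1{2\beta}\log\frac\beta\alpha$,
\[
e^{2\beta t}\tau_\alpha(t)\le\frac{e^{2\beta t}-1}\alpha\le\frac{e^{2\beta t}}\alpha-\frac1\beta=\frac1{s_\beta(t+t_0)}.
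\]
Since $G$ is nondecreasing, this gives the lower bound in~\eqref{Eq:Sandwich}. The upper bound is Theorem~\ref{Thm:Upper}. \qed

\subsection{Proofs of Corollaries~\ref{Cor:Convex} and~\ref{Cor:Discrete}}

\begin{proof}[Proof of Corollary~\ref{Cor:Convex}]
Let $C_t$ be the posterior covariance of $X_0$ along the OU flow of rate $\alpha$. By the computation in the proof of~\cite[Theorem~3]{WJ}, $(\IOU_\alpha)''(t)$ is a positive multiple of
\[
(1-e^{-4\alpha t})\,\E\Tr C_t-\alpha e^{-2\alpha t}\,\E\|C_t\|_{\HS}^2.
\]
The posterior is $s_\alpha(t)$-strongly log-concave, so $C_t\preceq I/s_\alpha(t)$ by the Brascamp--Lieb inequality~\cite[\S4.9]{BGL}. The subtracted term is then at most $(1-e^{-2\alpha t})\E\Tr C_t$, and so $\IOU_\alpha$ is convex. The lower bound is a product of two nonnegative, nonincreasing convex functions, and is therefore convex as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Discrete}]
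Let $q_i$ be the density of $\N(\sqrt s\,x_i,I)$. Using $\log(1+\sum_jw_j)\le\sum_j\sqrt{w_j}$ for $w_j\ge0$,
\[
h(p)-G(s)=\sum_i\int p_iq_i\log\Big(1+\sum_{j\ne i}\frac{p_jq_j}{p_iq_i}\Big)\le\sum_{i\ne j}\sqrt{p_ip_j}\,e^{-s\|x_i-x_j\|^2/8}.
\]
On the other hand, conditional entropy is at least the optimal error probability. By considering a closest pair, the latter is at least $2(\min_ip_i)\bar\Phi(d_0\sqrt s/2)$. Thus $h(p)-G(s)=\exp(-(d_0^2+o(1))s/8)$ as $s\to\infty$.

For small $t$, Theorems~\ref{Thm:Upper} and~\ref{Thm:Lower} place $I(X_0;X_t)$ between two values $G(s)$ with $s=(1+o(1))/2t$. This gives the formula. The function $h(p)-I(X_0;X_t)$ is positive and is $o(t)$ as $t\to0$, so it cannot be concave on $(0,\varepsilon)$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Cascade}}

We work with signed measures $\sigma$ on $\R^2$ of total mass zero for which all the norms $\|\sigma\|_K=\int(1+\|z\|)^K\,d|\sigma|$ are finite. Schedules act linearly on this class. For a multi-index $\omega$, let $M_\omega(\sigma)=\int z^\omega d\sigma$. The \emph{order} of $\sigma$ is the least $|\omega|$ with $M_\omega(\sigma)\ne0$.

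Let $A=\operatorname{diag}(A_1,A_2)$ with entries in $[a,b]$. We write $P^A_T$ for the semigroup of the potential $\frac12\langle z,Az\rangle$, $\gamma_A$ for the density of $\N(0,A^{-1})$, and $\omega\cdot A=\omega_1A_1+\omega_2A_2$. We use two properties of $\Gamma=\partial^\omega\gamma_A$. First, $\Gamma P^A_u=e^{-(\omega\cdot A)u}\Gamma$. Second, by integration by parts and the symmetry of $\gamma_A$, the only nonzero moment of $\Gamma$ of degree at most $|\omega|+1$ is $M_\omega$.

The first preliminary result says that waiting selects the slowest nonzero moment.

\begin{lemma}\label{Lem:Select}
Suppose $\omega$ is the unique minimizer of $\omega\cdot A$ among the multi-indices with $M_\omega(\sigma)\ne0$. Then, as $T\to\infty$, $e^{(\omega\cdot A)T}\sigma P^A_T$ converges in every norm $\|\cdot\|_K$ to a nonzero multiple of $\partial^\omega\gamma_A$. Also, any $\sigma$ of order at least $N$ satisfies $\|\sigma P_T^A\|_0=O(e^{-NaT})$.
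\end{lemma}
\begin{proof}
Let $\phi_T$ be the density of $\N(0,A^{-1}(I-e^{-2AT}))$. The density of $\sigma P_T^A$ is $y\mapsto\int\phi_T(y-e^{-AT}z)\,d\sigma(z)$. For $T\ge1$ and any $N$, Taylor's formula with integral remainder gives
\[
\Big\|\sigma P^A_T-\sum_{|\omega'|<N}\frac{(-1)^{|\omega'|}}{\omega'!}e^{-(\omega'\cdot A)T}M_{\omega'}(\sigma)\,\partial^{\omega'}\phi_T\Big\|_K\le Ce^{-NaT}\|\sigma\|_{K+N},
\]
with $C$ independent of $T$. This proves the second claim. For the first, choose $N$ with $Na>\omega\cdot A$, and note that $\partial^{\omega'}\phi_T\to\partial^{\omega'}\gamma_A$ in every norm $\|\cdot\|_K$.
\end{proof}

The second says that near a single mode, finitely many moments can be prescribed exactly.

\begin{lemma}\label{Lem:Steer}
Let $\Gamma=\partial^\omega\gamma_A$ with $\omega\ne0$, let $K\ge1$, and write $M(\sigma)=(M_{\omega'}(\sigma))_{1\le|\omega'|\le K}\in\R^d$. There is $\varepsilon>0$ with the following property. If $\|\sigma-\Gamma\|_K<\varepsilon$ and $\|w-M(\Gamma P_1^A)\|<\varepsilon$, then some schedule on $[0,1]$ maps $\sigma$ to a measure $\sigma'$ with $M(\sigma')=w$.
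\end{lemma}
\begin{proof}
For $g\in C_c^\infty((0,1)\times\R^2)$, let $Z^g$ be the process with potential $\frac12\langle z,Az\rangle+g_u(z)$, and let $P^g$ be its transition kernel over $[0,1]$. For a polynomial $p$, the function $p_u=P^A_{1-u}p$ is a polynomial of the same degree. By It\^o's formula,
\[
\E_z[p(Z_1^g)]=p_0(z)-\int_0^1\E_z\big[\langle\nabla g_u,\nabla p_u\rangle(Z_u^g)\big]du.
\]
On a finite-dimensional space of perturbations $g$, the process $Z^g$ depends continuously on $g$. By bounded convergence, $g\mapsto\int p\,d(\Gamma P^g)$ is therefore differentiable at $0$ on such a space, with derivative
\begin{equation}\label{Eq:Deriv}
g\longmapsto-\int_0^1e^{-(\omega\cdot A)u}\int_{\R^2}\langle\nabla g_u,\nabla p_u\rangle\,\Gamma\,dz\,du.
\end{equation}
Letting $p$ range over the monomials of degrees $1,\dots,K$ defines a linear map from $C_c^\infty((0,1)\times\R^2)$ to $\R^d$.

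We claim that this map is onto. If not, then~\eqref{Eq:Deriv} vanishes identically for some nonconstant polynomial $p$. This means $\nabla\cdot(\Gamma\nabla p_u)=0$ for $0<u<1$. Write $\Gamma=\pi\gamma_A$, where $\pi$ is a nonzero polynomial. Then
\[
\nabla\cdot(\pi\nabla p_u)=\pi\,\langle Az,\nabla p_u\rangle.
\]
The operator $\langle Az,\nabla\rangle$ multiplies $z^{\omega'}$ by $\omega'\cdot A$, which is positive for $\omega'\neq0$. So the right side has degree exactly $\deg\pi+\deg p$. The left side has smaller degree, a contradiction.

Choose $g^1,\dots,g^d$ that are mapped to the standard basis of $\R^d$. For $\lambda\in\R^d$, let $g^\lambda=\sum_j\lambda_jg^j$ and $\Theta_\sigma(\lambda)=M(\sigma P^{g^\lambda})$. The map $\Theta_\sigma$ is continuous, and for $\|\lambda\|\le1$,
\[
\Theta_\Gamma(\lambda)=M(\Gamma P_1^A)+\lambda+o(\|\lambda\|),\qquad\|\Theta_\sigma(\lambda)-\Theta_\Gamma(\lambda)\|\le C\|\sigma-\Gamma\|_K.
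\]
The second estimate holds because the drifts have uniformly linear growth. Fix $r\in(0,1)$ so small that, on the ball $\|\lambda\|\le r$, the error term $o(\|\lambda\|)$ has norm at most $r/2$ and $\|\nabla^2g^\lambda_u\|_{\mathrm{op}}\le\eta$. If $(C+1)\varepsilon\le r/2$, then $\lambda\mapsto\lambda-\Theta_\sigma(\lambda)+w$ maps this ball into itself. Brouwer's fixed point theorem gives $\lambda$ with $\Theta_\sigma(\lambda)=w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Cascade}]
The measure $\delta_z-\delta_{z'}$ has order $1$. It suffices to show that any $\sigma$ of order $N\ge1$ can be mapped by a schedule to a measure of order $N+1$. By linearity, we may multiply by nonzero constants along the way. The polynomial $e\mapsto\int\langle e,z\rangle^Nd\sigma(z)$ is nonzero, so after a rotation we may assume $M_{(N,0)}(\sigma)\ne0$.

First take $A=\operatorname{diag}(a,b)$. The index $(N,0)$ is the unique minimizer of $\omega\cdot A$ over $|\omega|\ge N$. By Lemma~\ref{Lem:Select}, waiting brings a multiple of $\sigma$ arbitrarily close to $\partial_1^N\gamma_A$. Apply Lemma~\ref{Lem:Steer} with $K=N+1$, taking $w$ to be $M(\Gamma P_1^A)$ plus a small nonzero entry at the index $(0,N+1)$. We obtain a measure $\sigma'$ whose nonzero moments of degree at most $N+1$ are exactly $M_{(N,0)}$ and $M_{(0,N+1)}$.

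Next take $A=\operatorname{diag}(b,a)$. The index $(0,N+1)$ has rate $(N+1)a$. The index $(N,0)$ has rate
\[
Nb>2Na\ge(N+1)a,
\]
which is where we use $b>2a$. Every index of degree at least $N+2$ has rate at least $(N+2)a$. By Lemma~\ref{Lem:Select}, waiting brings a multiple of $\sigma'$ arbitrarily close to $\Gamma=\partial_2^{N+1}\gamma_A$. Lemma~\ref{Lem:Steer} with $K=N+1$ and $w=M(\Gamma P_1^A)$ now gives a measure of order exactly $N+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Clock}}

We use the following consequence of Girsanov's theorem. Suppose two diffusions $Y$ and $Y'$ have noise $\sqrt2\,dW$, the same starting point, and drifts $v$ and $v'$ that are Lipschitz and of linear growth in space, uniformly in time. Then
\begin{equation}\label{Eq:Girsanov}
\KL\big(\operatorname{law}(Y_t)\,\|\,\operatorname{law}(Y'_t)\big)\le\frac14\,\E\int_0^t\|v_u(Y_u)-v'_u(Y_u)\|^2du.
\end{equation}
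By Pinsker's inequality, this also controls total variation.

Extend the schedule by $F_u(y)=\frac a2\|y\|^2$ for $u\notin[0,t]$, and mollify it in $u$. This preserves the bounds $(\alpha+\eta)I\preceq\nabla^2F_u\preceq(\beta-\eta)I$. By~\eqref{Eq:Girsanov} and dominated convergence, it changes the terminal distributions by arbitrarily little. We may therefore assume that $h_u(y)=F_u(y)-\frac a2\|y\|^2$ is smooth, vanishes for $u\notin[-1,t+1]$, and satisfies
\[
\|\partial_u^i\nabla^jh_u(y)\|\le C(1+\|y\|)^{2-j}\qquad\text{for }i+j\le2.
\]
Constants below may depend on $h$ and $t$, but not on $R$.

Let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. For large $R$, put $\chi_R(y)=\chi(\log\|y\|/\log R)$, with $\chi_R(0)=1$. This cutoff equals $1$ for $\|y\|\le R^{1/4}$ and vanishes for $\|y\|\ge\sqrt R$. It satisfies $\|\nabla^j\chi_R(y)\|\le C(1+\|y\|)^{-j}/\log R$ for $j=1,2$. For $(y,w)\in\R^2\times\R$, define
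\[
f(y,w)=\frac a2\big(\|y\|^2+w^2\big)+\chi_R(y)\,h_{\theta(w)}(y),\qquad\theta(w)=\frac1a\log\frac Rw,
\]
where the last term of $f$ is zero for $w\le0$. That term is supported where $Re^{-a(t+1)}\le w\le Re^a$, so $f$ is smooth. On this range $\theta'=O(R^{-1})$ and $\theta''=O(R^{-2})$. Hence, uniformly on $\R^3$,
\[
\nabla_y^2f=aI+\chi_R\nabla^2h_{\theta(w)}+O(1/\log R),\qquad\partial_w\nabla_yf=O(R^{-1/2}),\qquad\partial_w^2f=a+O(R^{-1}).
\]
The matrix $aI+\chi_R\nabla^2h_{\theta(w)}$ is a convex combination of $aI$ and $\nabla^2F_{\theta(w)}$. So $\alpha I\preceq\nabla^2f\preceq\beta I$ for large $R$.

We compare the process for $f$ with a reference process $(Z_u,w_u)$. Here $Z$ follows the schedule from $z$ or $z'$, and $w_u=Re^{-au}+\xi_u$, where $\xi$ is an independent OU process of rate $a$ started at $0$. Along the reference process, the two drifts differ by
\[
\Big(\nabla\big(\chi_Rh_{\theta(w_u)}\big)(Z_u)-\nabla h_u(Z_u),\ \ \chi_R(Z_u)\,\theta'(w_u)\,(\partial_uh)_{\theta(w_u)}(Z_u)\Big).
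\]
As $R\to\infty$, we have $\theta(w_u)\to u$ almost surely, so this difference tends to zero. It is bounded by $C(1+\|Z_u\|)^2$. By~\eqref{Eq:Girsanov} and dominated convergence, for each of the two starting points, the total variation distance between the time-$t$ laws of the two processes tends to zero. In the reference process, $w_t$ is independent of $Z_t$ and has the same law for both starting points. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{Thm:Threshold}}

For two equally likely points at distance one, $G(s)\sim s/8$ as $s\to0$ by~\cite{GSV05}. If $\beta\le2\alpha$, then Theorem~\ref{Thm:Lower} and the choice $f=\frac\beta2\|x\|^2$ give
\[
\IOU_\beta\Big(t+\frac1{2\beta}\log\frac\beta\alpha\Big)\le I_{\min}(t)\le\IOU_\beta(t).
\]
Both sides are of order $e^{-2\beta t}$.

Now let $\beta>2\alpha$, and fix $N\geq1$ and $z,z'\in\R^2$ at distance one. Take the schedule from Lemma~\ref{Lem:Cascade}, and continue it with the potential $\frac a2\|\cdot\|^2$ up to time $t$. By Lemma~\ref{Lem:Select}, for all large $t$ the terminal distributions are at total variation distance at most $C_Ne^{-Nat}$, where $C_N$ does not depend on $t$.

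Apply Lemma~\ref{Lem:Clock} with $\varepsilon=e^{-Nat}$. If $n>3$, add independent OU coordinates of rate $a$ started at $0$. For a uniform binary input, mutual information is at most $\log2$ times the total variation distance between the two output distributions. Therefore
\[
I_{\min}(t)\le(C_N+1)e^{-Nat}\qquad\text{for all large }t.
\]
Since $N$ is arbitrary, the theorem follows. \qed

\end{document}
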